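\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\loss}{\ell}

\title{Regret and Calibeating for Tsallis Losses:\\
A Short Proof via an Unnormalized Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fichtl, Guzm\'an, and Mehta showed that Laplace's add-one forecaster on $d$
outcomes has regret $O(d+d^{2-\alpha}\log T)$ simultaneously for all unscaled
$\alpha$-Tsallis losses with $\alpha\in[1,2]$, a family that runs from log loss
to squared loss. We prove this theorem in half a page, with the explicit bound
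$d-1+\alpha(d-1)^{2-\alpha}\log(1+T/(d-1))$. The proof compares the forecaster
with a regularized leader that is allowed to leave the simplex. The two give the
same mass to the outcome that occurs, so the non-Lipschitz part of the loss
cancels exactly. We also derive the accompanying calibeating theorem, and we
show that the additive term of order $d$ is necessary for this forecaster.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a forecaster announces a distribution over $d$ outcomes in each of
$T$ rounds, and that an adversary picks the outcomes. Different users may score
the forecasts with different proper losses, so one would like a single sequence
of forecasts with low regret under many losses at once. This is the
\emph{U-calibration} problem of \citet{kleinberg2023}. A natural class of losses
to consider is that of the \emph{unscaled $\alpha$-Tsallis losses},
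\begin{align}
\loss(p,y)=\frac{1-\alpha p_y^{\alpha-1}}{\alpha-1}+\sum_{j=1}^d p_j^\alpha,
\qquad \alpha\in[1,2]. \label{eqn:tsallis}
\end{align}
Squared loss is the case $\alpha=2$, and log loss is the case $\alpha=1$,
understood as a limit.

The main theorem of \citet[Theorem~2]{fichtl2026} says that one instance of
Follow The Regularized Leader (FTRL), namely Laplace's add-one rule, has regret
$O(d+d^{2-\alpha}\log T)$ for all of these losses. From it they deduce a
\emph{calibeating} guarantee in the sense of \citet{foster2023}. The difficulty
lies in the first term of \eqref{eqn:tsallis}, whose slope is unbounded near
$p_y=0$ when $\alpha<2$. Their proof splits the regret into three parts and
estimates this term in each of them, uniformly in $\alpha$.

Our regret analysis never estimates this term. We compare the forecast with a
leader chosen from the whole nonnegative orthant, regularized so that it agrees
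with the forecast in the only coordinate on which the term depends.

This paper provides:
\begin{itemize}
\item A short, self-contained proof of the regret theorem, for the same
forecaster and all $\alpha\in[1,2]$, with explicit constants
(\cref{lemma:leader} and \cref{thm:regret}).
\item An example showing that the additive $d$ cannot be removed by a better
analysis of this forecaster (\cref{prop:lower}).
\item A direct derivation of the calibeating theorem
\citep[Theorem~3]{fichtl2026}, which also covers forecasts near the boundary of
the simplex (\cref{thm:calibeating} and \cref{cor:rates}).
\end{itemize}

We fix notation in \cref{sec:setup} and review earlier work in
\cref{sec:related}. \Cref{sec:framework} introduces the unnormalized leader, and
\cref{sec:regret} uses it to bound the regret. Calibeating is the subject of
\cref{sec:calibeating}, and \cref{sec:discussion} concludes. No result from the
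literature is used without proof.

\section{Problem Setup}\label{sec:setup}

Fix $d\ge2$, $\alpha\in[1,2]$, and outcomes $y_1,\dots,y_T\in[d]$. Our
forecaster is deterministic, so a bound for every fixed sequence also holds
against an adaptive adversary. The constants in $O(\cdot)$ are absolute.

\paragraph{Tsallis losses.}
Formula \eqref{eqn:tsallis} makes sense outside the simplex $\Delta_d$. For any
$x\in[0,\infty)^d$ we write it as
\begin{align*}
\loss(x,y)=g(x_y)+S(x),\qquad S(x)=\sum_{j=1}^d x_j^\alpha,\qquad
g(u)=\begin{cases}\dfrac{1-\alpha u^{\alpha-1}}{\alpha-1}&\text{if }\alpha>1;\\[2mm]
-1-\log u&\text{if }\alpha=1.\end{cases}
\end{align*}
When $\alpha=1$ we use the conventions $g(0)=+\infty$ and $0\cdot\infty=0$. In
all cases $g'(u)=-\alpha u^{\alpha-2}$ for $u>0$. Hence, for $c\ge0$ and $n>0$,
\begin{align}
u\mapsto c\,g(u)+n u^\alpha\quad\text{is uniquely minimized over $[0,\infty)$ at }
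u=c/n, \label{eqn:min}
\end{align}
because its derivative is $\alpha u^{\alpha-2}(nu-c)$.

\paragraph{The forecaster.}
Let $c_{j,t}$ count the occurrences of $j$ among $y_1,\dots,y_t$, and let
$n_t=t+d-1$. In round $t$, Laplace's rule predicts
\begin{align}
p_{j,t}=\frac{c_{j,t-1}+1}{n_t},\qquad j\in[d]. \label{eqn:laplace}
\end{align}
By \eqref{eqn:min}, $p_t$ is the minimizer of
$\sum_{s<t}\loss(p,y_s)+\sum_{j=1}^d\loss(p,j)$ over $\Delta_d$. It is therefore
the FTRL forecaster with $\eta=1$ to which the theorem of \citet{fichtl2026}
refers. It does not depend on $\alpha$. Its regret is
\begin{align*}
\mathcal R_T=\sum_{t=1}^T\loss(p_t,y_t)-\min_{q\in\Delta_d}\sum_{t=1}^T\loss(q,y_t).
\end{align*}

\section{Background and Related work}\label{sec:related}

\paragraph{Regret for Tsallis losses.}
\citet{luo2024} proved an $O(d^2\log T)$ bound for Follow The Leader under the
\emph{scaled} Tsallis loss $(\alpha-1)\loss-1$. The work closest to ours is that
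of \citet{fichtl2026}, who obtained the rate $d+d^{2-\alpha}\log T$ by passing
from $p_t$ to $p_{t+1}$, then to $p_{T+1}$, and then to the empirical frequency.
The first step (their Lemma~2) takes a gradient bound, H\"older's inequality,
and a sum over the outcome counts. The second (Lemma~3) takes the Be The Leader
Lemma, a proof that the resulting bound is convex in $\alpha$, and estimates at
both endpoints. The third (Lemma~5) takes a Lipschitz estimate and monotonicity
arguments in the probability and in $\alpha$. We know of no other proof of their
theorem. Of these ingredients, we keep only the Be The Leader Lemma.

\paragraph{Leaders and Laplace's rule.}
The Be The Leader argument, which we repeat in \cref{lemma:leader}, goes back to
\citet{hannan1957}; see also \citet{kalai2005} and
\citet[Lemma~3.1]{cesabianchi2006}. The loss \eqref{eqn:tsallis} is the score
behind the density power divergence of \citet{basu1998}, and its use on
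unnormalized vectors is familiar in robust statistics \citep{kanamori2015}. It
is also classical that the numerator of $p_{y_t,t}$ is the count of $y_t$
\emph{including} round $t$. For log loss, this underlies both the product
formula for the Laplace mixture \citep[Chapter~9]{cesabianchi2006} and the
leave-one-out analysis of Laplace's estimator \citep{mourtada2022}. What we add
is the choice of a domain and a regularizer under which this fact makes the
forecaster agree with a leader.

\paragraph{Calibeating.}
\citet{foster2023} introduced calibeating and treated squared loss and log loss.
The general reduction that runs one no-regret learner in each bin is due,
independently, to \citet{chen2026} and \citet{fichtl2026}. We follow it in
\cref{sec:calibeating}. For Lipschitz proper losses, see also
\citet{foster2026}.

\paragraph{Subsequent works.}
\citet{frongillo2026a}, \citet{dewasurendra2026}, and \citet{frongillo2026b}
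obtain simultaneous guarantees for much larger classes of proper losses by using
randomized forecasters. Proposition~1.12 of the last paper, on mixable losses,
gives expected regret $O(d\log T)$ for the family \eqref{eqn:tsallis} when the
forecast is drawn from a Dirichlet distribution with mean $p_t$. The theorem
proved here concerns the deterministic rule \eqref{eqn:laplace} and has the
smaller coefficient $d^{2-\alpha}$ on $\log T$.

\section{Analysis framework}\label{sec:framework}

We compare $p_t$ with the vector $r_t$ given by
\begin{align*}
r_{j,t}=\frac{c_{j,t}}{n_t},\qquad j\in[d],\quad t\ge0 .
\end{align*}
This vector is used only in the analysis: it depends on $y_t$, and its
coordinates sum to less than one. It is a regularized leader over the orthant,
which gives it a regret bound independent of $T$.

\begin{lemma}\label{lemma:leader}
For every $q\in\Delta_d$,
\begin{align*}
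\sum_{t=1}^T\loss(r_t,y_t)\le d-1+\sum_{t=1}^T\loss(q,y_t).
\end{align*}
\end{lemma}

\begin{proof}
For $x\in[0,\infty)^d$, let
\begin{align*}
F_t(x)=(d-1)S(x)+\sum_{s=1}^t\loss(x,y_s)
=\sum_{j=1}^d\bigl(c_{j,t}\,g(x_j)+n_t x_j^\alpha\bigr).
\end{align*}
By \eqref{eqn:min}, $r_t$ minimizes $F_t$. Therefore
\begin{align*}
\loss(r_t,y_t)=F_t(r_t)-F_{t-1}(r_t)\le F_t(r_t)-F_{t-1}(r_{t-1}),
\end{align*}
where all terms are finite because $r_{j,t}>0$ whenever $c_{j,t}>0$. Summing
over $t$ and using $F_0(r_0)=0$ gives
$\sum_t\loss(r_t,y_t)\le F_T(r_T)\le F_T(q)$. Finally, $S(q)\le1$.
\end{proof}

\section{Regret bounds}\label{sec:regret}

\subsection{The main theorem}

\begin{theorem}\label{thm:regret}
For every $\alpha\in[1,2]$, every $T\ge1$, and every outcome sequence, the
forecaster \eqref{eqn:laplace} satisfies
\begin{align*}
\mathcal R_T\le\rho(T):=d-1+\alpha(d-1)^{2-\alpha}\log\Bigl(1+\frac{T}{d-1}\Bigr)
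\end{align*}
under unscaled $\alpha$-Tsallis loss. In particular,
$\mathcal R_T\le3d+2d^{2-\alpha}\log T$.
\end{theorem}

\begin{proof}
We have $p_{j,t}=r_{j,t}$ for $j=y_t$, and $p_{j,t}=r_{j,t}+1/n_t$ for
$j\ne y_t$. The terms involving $g$ therefore cancel, leaving
\begin{align*}
\loss(p_t,y_t)-\loss(r_t,y_t)
=\sum_{j\ne y_t}\bigl(p_{j,t}^\alpha-r_{j,t}^\alpha\bigr)
\le\frac{\alpha}{n_t}\sum_{j\ne y_t}p_{j,t}^{\alpha-1}
\le\frac{\alpha(d-1)^{2-\alpha}}{n_t}.
\end{align*}
The first inequality is the convexity of $u^\alpha$. The second is Jensen's
inequality for the concave, nondecreasing function $u^{\alpha-1}$, applied to
$d-1$ positive numbers with sum at most one. Now sum over $t$, use
$\sum_{t=1}^T1/n_t\le\int_{d-1}^{T+d-1}\mathrm du/u$, and apply
\cref{lemma:leader}. The last claim follows from $\log(1+T)\le1+\log T$.
\end{proof}

This completes the proof of Theorem~2 of \citet{fichtl2026}. For the scaled
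loss, the regret and the bound are both multiplied by $\alpha-1$.

\subsection{The additive term is necessary}

\citet{fichtl2026} suggest that the additive $d$ comes from their analysis. For
the forecaster \eqref{eqn:laplace}, a term of this order is in fact incurred.

\begin{proposition}\label{prop:lower}
If $T\ge d-1$ and $y_1=\dots=y_T=1$, then $\mathcal R_T\ge(d-1)/8$ for every
$\alpha\in[1,2]$.
\end{proposition}

\begin{proof}
Since $g(1)=-1$, the point mass on outcome $1$ has zero loss, while any
$p\in\Delta_d$ has
\begin{align*}
\loss(p,1)\ge g(p_1)+p_1^\alpha=\int_{p_1}^1\alpha u^{\alpha-2}(1-u)\,\mathrm du
\ge\frac{(1-p_1)^2}{2}.
\end{align*}
In each of the first $d-1$ rounds, $p_{1,t}=t/(t+d-1)\le1/2$.
\end{proof}

Taking $T=d\to\infty$ shows that the regret of this forecaster is not
$O(d^{2-\alpha}\log T)$ for any fixed $\alpha>1$.

\section{Calibeating}\label{sec:calibeating}

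Suppose now that an external forecast $q_t\in\Delta_d$ is revealed at the start
of round $t$. A \emph{binning} is a finite partition $\mathcal B$ of $\Delta_d$
in which each bin $B$ is assigned a representative $\tilde x_B\in\Delta_d$ with
positive coordinates. We call it \emph{$\delta$-fine} if
$q\le(1+\delta)\tilde x_B$ coordinatewise for all $B\in\mathcal B$ and $q\in B$.
We run a separate copy of \eqref{eqn:laplace} on each set of rounds
$\mathcal T_B=\{t:q_t\in B\}$, and we write $\hat p_t$ for the resulting
prediction.

Call $B$ \emph{visited} if $\mathcal T_B\neq\emptyset$, and let $\bar p_B$ be
the empirical outcome frequency on $\mathcal T_B$. The binned calibration score
of the external forecasts is
\begin{align*}
\mathcal C_T=\sum_{B\text{ visited}}|\mathcal T_B|\,D(\bar p_B,\tilde x_B),
\qquad\text{where}\quad
D(a,x)=\sum_{y=1}^d a_y\bigl(\loss(x,y)-\loss(a,y)\bigr).
\end{align*}
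Expanding shows that $D$ is the Bregman divergence of $(S-1)/(\alpha-1)$, or of
the negative Shannon entropy when $\alpha=1$. Thus $\mathcal C_T$ is the score
used by \citet{fichtl2026}. The following lemma bounds the cost of replacing a
forecast by its representative.

\begin{lemma}\label{lemma:rounding}
Let $q,x\in\Delta_d$, where $x$ has positive coordinates and $q\le(1+\delta)x$.
Then $\loss(x,y)\le\loss(q,y)+2\alpha\delta$ for all $y\in[d]$.
\end{lemma}

\begin{proof}
If $x_y\ge q_y$, then $g(x_y)\le g(q_y)$. Otherwise, since $-g'(u)\le\alpha/u$
on $(0,1]$, we have $g(x_y)-g(q_y)\le\alpha\log(q_y/x_y)\le\alpha\delta$. Next,
$u^\alpha$ is increasing and $\alpha$-Lipschitz on $[0,1]$, and $x$ and $q$ have
the same total mass, so
\[
S(x)-S(q)\le\alpha\sum_j(x_j-q_j)_+=\alpha\sum_j(q_j-x_j)_+\le\alpha\delta.
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:calibeating}
Suppose that the binning is $\delta$-fine and that at most $N\in\mathbb N$ bins
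are visited. Then, for every $\alpha\in[1,2]$,
\begin{align*}
\sum_{t=1}^T\loss(q_t,y_t)-\sum_{t=1}^T\loss(\hat p_t,y_t)
\ge\mathcal C_T-2\alpha\delta T-N\rho(T/N).
\end{align*}
\end{theorem}

\begin{proof}
For a visited bin $B$, \cref{lemma:rounding} and \cref{thm:regret} give
\begin{align*}
\sum_{t\in\mathcal T_B}\bigl(\loss(q_t,y_t)-\loss(\hat p_t,y_t)\bigr)
\ge\sum_{t\in\mathcal T_B}\bigl(\loss(\tilde x_B,y_t)-\loss(\bar p_B,y_t)\bigr)
-2\alpha\delta|\mathcal T_B|-\rho(|\mathcal T_B|).
\end{align*}
The sum on the right equals $|\mathcal T_B|\,D(\bar p_B,\tilde x_B)$. Add these
inequalities over the visited bins. Since $\rho$ is concave and $\rho(0)\ge0$,
padding the list of bin sizes with zeros to length $N$ and applying Jensen's
inequality gives $\sum_B\rho(|\mathcal T_B|)\le N\rho(T/N)$.
\end{proof}

We now specialize to the geometric grid of \citet{fichtl2026}. Let $T\ge2$,
$\varepsilon>0$, and $K=\lceil\log T/\log(1+\varepsilon)\rceil$. The points
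\begin{align*}
0,\quad\frac1T,\quad\frac{1+\varepsilon}{T},\quad\dots,\quad
\frac{(1+\varepsilon)^K}{T}
\end{align*}
delimit $K+1$ intervals. We take each to be closed on the left and open on the
right, except that the last is closed. The bins are the nonempty intersections
of $\Delta_d$ with products of $d$ such intervals.

The bins that do not use the interval $[0,1/T)$ are those of
\citet{fichtl2026}. As in that paper, any point of such a bin may serve as its
representative, and then $q\le(1+\varepsilon)\tilde x_B$ on $B$. We have added
the remaining bins to cover forecasts with a coordinate below $1/T$. For such a
bin, let $v$ be the vector of right endpoints of its intervals, and put
$\tilde x_B=v/\|v\|_1$. Every $q\in B$ has
$q_j\le v_j\le(1+\varepsilon)q_j+1/T$, so $q\le\|v\|_1\tilde x_B$ and
$\|v\|_1\le1+\varepsilon+d/T$. The whole binning is thus
$(\varepsilon+d/T)$-fine.

\begin{corollary}\label{cor:rates}
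For this binning and every $\alpha\in[1,2]$, we have
$\sum_t\loss(q_t,y_t)-\sum_t\loss(\hat p_t,y_t)\ge\mathcal C_T-E$, where:
\begin{enumerate}
\item[(i)] $E=O\bigl(T\varepsilon+dN_\varepsilon\log(T/N_\varepsilon)\bigr)$ if
the forecasts lie in a family of $N_\varepsilon$ bins and $T\ge eN_\varepsilon$;
\item[(ii)] $E=O\bigl(d^2\,T^{d/(d+1)}\log T\bigr)$ if
$\varepsilon=T^{-1/(d+1)}\log T$ and $T\ge e^{d+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \cref{thm:calibeating}, we may take $E=4T\varepsilon+4d+N\rho(T/N)$. For (i),
set $N=N_\varepsilon$ and note that $\rho(z)\le5d\log z$ for $z\ge e$.

For (ii), let $s=T^{1/(d+1)}$, so that $\varepsilon s=\log T\ge2$ and
$T\varepsilon=s^d\log T$. If $d\varepsilon>1$, set $N=T$; then
$N\rho(T/N)\le(d+1)T\le d(d+1)T\varepsilon$. If $d\varepsilon\le1$, the
inequality $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ gives
$K+1\le2+(1+\varepsilon)s\le(1+2\varepsilon)s$. Setting
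$N=(K+1)^d\le e^2s^d$, we get $N\rho(T/N)\le N\rho(T)\le5e^2d\,T\varepsilon$.
\end{proof}

These are the two inequalities in Theorem~3 of \citet{fichtl2026}, where factors
polynomial in $d$ are suppressed.

\section{Discussion}\label{sec:discussion}

The usual analysis of FTRL compares each prediction with the next one. For
Laplace's rule the two differ in the observed coordinate, which is where a
Tsallis loss is steep. The leader $r_t$ differs from $p_t$ only in the other
coordinates, where the loss is Lipschitz. Each term of the bound then has one
source: $d-1$ is the weight of the regularizer, and $(d-1)^{2-\alpha}$ comes
from Jensen's inequality. The cancellation relies on the loss being a sum over
coordinates, so the argument does not replace the results of
\citet{fichtl2026} for general proper or Lipschitz losses. Those authors also
conjecture that the optimal regret is of order $d^{2-\alpha}\log T$. We do not
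settle this, but \cref{prop:lower} shows that attaining that rate for all $d$
and $T$ requires a forecaster other than the add-one rule.

\end{document}
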